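\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fh}{\hat f}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\Pb}{\mathcal{P}_\beta}
\newcommand{\wt}{\widetilde}

\title{Decreasing the Bandwidth $J$ Times Takes the $(J+1)$th Root\\ of the Training Time in Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When kernel regression is solved by gradient descent, the bandwidth can be changed in every iteration. We ask how many iterations each decrease of the bandwidth saves. We consider the Gaussian kernel, an $s$-smooth regression function supported inside a $d$-dimensional cube, and a design density bounded above and below. If the bandwidth may be decreased $J$ times, and increased freely, the number of stable gradient steps required for the minimax rate is
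\[
n^{\frac{s}{(J+1)(2s+d)}+o(1)}.
\]
We also find the exact exponent for every H\"older smoothness of the design density. The lower bound holds even if all bandwidths and learning rates are chosen with knowledge of the design and the true function. The upper bound is attained by a deterministic staircase of bandwidths. Running this staircase backwards leaves the in-sample variance and the degrees of freedom unchanged, but the worst-case rate deteriorates to essentially its $(J+1)$th root, or worse.
\end{abstract}

\section{Introduction}
Coarse-to-fine training, where a model is first fitted at a low resolution and then refined, is common in both statistics and numerical analysis. \citet{allerbo} proposed a simple version for kernel gradient descent, KGD, in which the bandwidth is decreased between gradient steps. He motivated the direction of the change by an upper bound on the generalization error, and observed that imitating it in a neural network reduces the number of iterations. An upper bound cannot show that decreasing the bandwidth is necessary, however, nor how often it must be done.

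Here we treat the number of decreases as a resource. Let $T_n(J)$ be the number of KGD steps needed to reach the minimax rate $n^{-2s/(2s+d)}$ when the bandwidth may go down at most $J$ times. The size and timing of the decreases are free, and so are all increases. For design densities of smoothness $\beta\geq0$, we prove that
\begin{equation}
\label{eq:main}
T_n(J)=n^{\theta_J+o(1)},\qquad \theta_J:=\frac{1}{2s+d}\left(\frac{s}{J+1}-\beta\right)_+ .
\end{equation}
For example, when $s=d=2$ and $\beta=0$, the best constant or increasing schedule needs $n^{1/3}$ steps. One decrease reduces this to $n^{1/6}$, and two reduce it to $n^{1/9}$.

The reason is that a gradient step smooths the product of the residual and the design density. It therefore copies fine details of the density into the estimate. Details at the resolution limit of the kernel are copied weakly, but they are also removed slowly, and a fraction $1/\ell$ of them remains after $\ell$ steps. A wider kernel cannot remove them. A narrower kernel can, but it leaves a fainter copy of its own.

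The \textbf{main contributions} are as follows.
\begin{itemize}
\item We prove a \emph{lower bound for all stable schedules} with $J$ decreases (Theorem~\ref{thm:lower}).
\item We show that a \emph{staircase of $J+1$ bandwidths} matches it, with no logarithmic loss in the risk (Theorem~\ref{thm:upper}).
\item We show that the \emph{order of the steps alone} changes the rate of convergence (Corollary~\ref{cor:reverse}).
\end{itemize}
Appendix~\ref{sec:proofs} contains the proofs.

\section{Related Work}
\textbf{Gradient descent with a constant kernel}: Early stopping was analyzed by \citet{yao} and \citet{raskutti}. \citet{ma} showed that gradient descent with a fixed smooth kernel approximates rough functions very slowly, and discussed how a narrower kernel mitigates this. Theirs is the closest lower bound that we know of. \citet{lin} obtained minimax rates with a fixed Gaussian kernel, using exponentially weak regularization. Momentum and conjugate gradients reduce the number of iterations to its square root \citep{blanchard,pagliana}, and preconditioning reduces it further \citep{rudi}. These analyses use the spectrum of one operator. Kernel matrices of different bandwidths do not commute, and we know of no earlier lower bound on the number of iterations that covers a changing bandwidth.

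\textbf{Changing the scale}: Residual correction at decreasing scales goes back at least to \citet{floater}; see also \citet{wendland10}. \citet{hubbert} analyzed a Gaussian version on periodic univariate grids. For scattered data, \citet{sharon} proved that multiscale quasi-interpolation converges roughly as fast as the single-scale method, and asked whether it can be faster. Decreasing bandwidths are also used for minimizing the maximum mean discrepancy \citep{kang}. At the other extreme, a bounded number of boosting steps at one bandwidth suffices for the Nadaraya--Watson smoother when the design density is smooth enough \citep{park}. This corresponds to the case $\theta_0=0$ of Equation~\ref{eq:main}.

\textbf{Techniques}: We borrow the exponential weights of \citet{combes}, and quadrature by local polynomial reproduction \citep{wendland05}. Following a cascade of frequencies in an evolution that preserves positivity of the Fourier transform is an idea from nonlinear PDE; see \citet{montgomery}.

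\section{Kernel Gradient Descent with $J$ Bandwidth Decreases}
\subsection{Notation and Assumptions}
Let $\Omega=[-\frac12,\frac12]^d$ and $\Omega_0=[-\frac14,\frac14]^d$. We observe $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. The $x_i$ are iid with density $p$ on $\Omega$. The $\varepsilon_i$ are iid with mean zero and variance one, and are independent of the design. The parameters $d$, $s>0$, $\beta\geq0$ and $J\geq 0$ are fixed as $n\to\infty$.

Let $\Cs$ be the unit ball of the H\"older space $C^s(\R^d)$, and let $\Cs^0$ consist of its members supported in $\Omega_0$. The minimax rate for both is $n^{-2s/(2s+d)}$ \citep{stone}. Let $\Pb$ consist of the densities on $\Omega$ that extend to $\R^d$ with $\frac14\leq p\leq3$ and $\|p\|_{C^\beta}\leq H$, where $H$ is any sufficiently large constant. For $\beta=0$, only measurability and the two bounds are required.

Write $k_\sigma(x)=e^{-|x|^2/(2\sigma^2)}$ and $K_\sigma=(k_\sigma(x_i-x_j))_{ij}$. A \emph{schedule} is a sequence $(\sigma_t,\eta_t)_{t=1}^T$ of positive bandwidths and non-negative learning rates. Starting from $\fh_0=0$, KGD computes
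\begin{equation}
\label{eq:kgd}
\fh_t(x)=\fh_{t-1}(x)+\eta_t\sum_{i=1}^nk_{\sigma_t}(x-x_i)\big(y_i-\fh_{t-1}(x_i)\big).
\end{equation}
The schedule is \emph{stable} if $\eta_t\|K_{\sigma_t}\|\leq1.99$ for all $t$; any constant below 2 would do. A \emph{decrease} is an index with $\sigma_{t+1}<\sigma_t$. Thus $J$ decreases split a schedule into $J+1$ \emph{runs}, on each of which the bandwidth is non-decreasing.

Let $\langle u,v\rangle_n=\frac1n\sum_iu(x_i)v(x_i)$, with norm $\|\cdot\|_n$. The in- and out-of-sample risks, given the design, are
\[
\Rin=\E_\varepsilon\|\fh_T-f\|_n^2,\qquad \Rout=\E_\varepsilon\int_\Omega(\fh_T-f)^2p .
\]
With $A_t=\eta_tK_{\sigma_t}$ and $U=(I-A_T)\cdots(I-A_1)$, the fitted values are $(I-U)y$, and
\begin{equation}
\label{eq:biasvar}
\Rin=\|Uf\|_n^2+\tfrac1n\|I-U\|_F^2 .
\end{equation}

\subsection{A Lower Bound for All Schedules}
\begin{thm}
\label{thm:lower}
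Let $0<a<\frac12$ and $b\geq0$ satisfy
\begin{equation}
\label{eq:cond}
(J+1)\left(b+\frac{\beta(1-2a)}{d}\right)<a .
\end{equation}
There are $p_n\in\Pb$ and $f_n\in\Cs^0$ such that, with probability tending to one, the following hold simultaneously for all stable schedules with at most $n^b$ steps and at most $J$ decreases.
\begin{enumerate}
\item[(i)] $\Rin\geq n^{-2a}$.
\item[(ii)] If $\min_t\sigma_t\geq n^{-1/d}$, then $\Rout\geq n^{-2a}$.
\item[(iii)] If the noise is Gaussian and $b<1-2a$, then (i) and (ii) also hold for the realized squared errors, without the expectation over the noise.
\end{enumerate}
\end{thm}

Since one event covers all schedules, (i) and (ii) apply to schedules chosen from $p_n$, $f_n$ and the design. Part (iii) also covers choices based on the responses, such as cross-validation or the $R^2$ rule of \citet{allerbo}. The floor $n^{-1/d}$ in (ii) is the typical distance between neighboring observations.

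\subsection{Staircase Schedules}
A \emph{staircase} consists of $J+1$ stages of equal length. The bandwidth and the learning rate are constant within each stage, and the bandwidth decreases between stages.

\begin{thm}
\label{thm:upper}
Assume either that
\begin{enumerate}
\item[(a)] $\mathcal F=\Cs^0$ and $b>\theta_J$, or that
\item[(b)] $\mathcal F=\Cs$ and $b>\dfrac{\max(s,2s-1)}{(J+1)(2s+d)}$.
\end{enumerate}
For large $n$, there is a deterministic staircase with at most $n^b$ steps and bandwidths at least $n^{-1/d}$ that has the following property. With probability tending to one, uniformly in $p\in\Pb$, it is stable and
\[
\sup_{f\in\mathcal F}\,(\Rin+\Rout)\leq Cn^{-\frac{2s}{2s+d}},
\]
where $C$ does not depend on $n$ or $p$.
\end{thm}

\subsection{The Iteration Complexity}
Formally, let $T_n(J)$ be the smallest $T\geq1$ with the following property: for every $p\in\Pb$ and $f\in\Cs^0$, with probability at least $\frac12$, some stable schedule with at most $T$ steps and at most $J$ decreases has $\Rin\leq n^{-2s/(2s+d)}\log n$. The factor $\log n$ only serves to avoid fixing a constant.

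\begin{cor}
\label{cor:main}
$T_n(J)=n^{\theta_J+o(1)}$. The same holds with $\Rout$ in place of $\Rin$, for schedules with bandwidths at least $n^{-1/d}$. If $\beta=0$ and $s\leq1$, it also holds with $\Cs$ in place of $\Cs^0$.
\end{cor}

In particular, $n^{o(1)}$ steps suffice if and only if $(J+1)\beta\geq s$. A Lipschitz density and a five times differentiable function, for instance, require exactly four decreases to avoid a polynomial training time.

\begin{remark}
In general we do not determine the exponent on $\Cs$, although the lower bound $\theta_J$ applies. The term $2s-1$ in Theorem~\ref{thm:upper}(b) comes from the boundary, where $\ell$ steps gain only a factor $\ell^{-1/2}$. An idealized case shows that this effect is real. Let $A$ be convolution with a normal density, restricted to a half-space. By the theorem of \citet{sparre}, a random walk with continuous symmetric increments stays positive for $j$ steps with probability $\binom{2j}{j}4^{-j}$. This probability is the boundary value of $A^j1$, and also the $j$th moment of the arcsine law. That law is symmetric about $\frac12$, so $(I-A)^\ell1$ has boundary value $\binom{2\ell}{\ell}4^{-\ell}\sim(\pi\ell)^{-1/2}$, whatever the bandwidth.
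\end{remark}

\subsection{Reversing the Schedule}
The matrices $A_t$ are symmetric, so taking the steps in reverse order replaces $U$ by $U^\top$. This preserves the degrees of freedom $\operatorname{Tr}(I-U)$, the variance term in Equation~\ref{eq:biasvar}, and all singular values of the smoother. It does not preserve the rate.

\begin{cor}
\label{cor:reverse}
Let $\beta=0$ and $\delta>0$. There are deterministic staircases with $J$ decreases, and $p_n\in\mathcal P_0$, $f_n\in\Cs^0$, such that with probability tending to one both risks are
\[
\text{at most } Cn^{-\frac{2s}{2s+d}}\text{ in the original order,}\qquad
\text{at least } n^{-\frac{2s}{(J+1)(2s+d)}-\delta}\text{ in the reverse order.}
\]
\end{cor}

\section{Conclusions}
We determined how the number of iterations of Gaussian KGD depends on the number of bandwidth decreases. Without smoothness of the design density, $J$ decreases take the $(J+1)$th root of the training time, and increases do not improve the exponent. This gives a computational justification for the direction proposed by \citet{allerbo}.

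The results are asymptotic and concern stable steps without momentum. We have not settled the exact exponent for all functions that reach the boundary, or the out-of-sample lower bound for bandwidths below $n^{-1/d}$.

\appendix
\section{Proofs}
\label{sec:proofs}
Throughout, $n$ is large, $L=\log n$ and $T\leq n$. The constants $c,C>0$ may depend on fixed parameters, but not on $n$ or the schedule. A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$. The Fourier transform is $\wt u(\xi)=\int u(x)e^{-\mathrm i\xi\cdot x}dx$.

Let $G_\sigma$ be the $N(0,\sigma^2I)$ density, $\mu_n$ the empirical design measure, and $\gamma_t=\eta_tn(2\pi\sigma_t^2)^{d/2}$. The operator $A_t$ and its population version are
\[
A_tu=\gamma_tG_{\sigma_t}*(u\mu_n),\qquad \bar A_tu=\gamma_tG_{\sigma_t}*(up1_\Omega).
\]
For a stable schedule, $\|I-A_t\|\leq1$ and $\eta_t\leq2$.

A family of functions on $\R^d$ is \emph{$h$-smooth} if $\|\nabla^Mu\|_\infty\leq C_Mn^2(L/h)^M$ for all $M\geq0$. On a cube of side $O(hn^{-c})$, such a function is within $O(n^{-20})$ of its Taylor polynomial of a large fixed degree. By Equation~\ref{eq:kgd}, if a stable schedule has all bandwidths at least $h$, then $\fh_T/\|y\|_n$ is $h$-smooth.

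\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The lemmas used here are stated and proved after this proof. Put $\rho=n^{-a}$ and $h=n^{-(1-2a+2\delta)/d}$, so that $(nh^d)^{-1/2}=n^\delta\rho$. By Equation~\ref{eq:cond}, we can fix $0<\delta<a/3$ such that
\begin{equation}
\label{eq:delta}
(h^\beta n^{-b})^{J+1}\geq n^{3\delta}\rho .
\end{equation}

\emph{Step 1: The distribution.} Let
\[
\nu=2\pi\lceil L^4\rceil,\qquad \lambda_0=(2\lceil L\rceil+1)\nu,\qquad \omega_0=0,\qquad \omega_l=2\nu\lceil(1+1/L)^l\rceil\quad(l\geq1).
\]
Let $N$ be the first index with $\omega_N\geq L/h$. Then $N\leq CL^2$ and $\lambda_0\leq\omega_N\leq CL/h\leq n$. With $e_1$ the first unit vector, define
\[
g(x)=\alpha\sum_{l=1}^N\cos(\omega_le_1\cdot x),\qquad\alpha=\frac{\omega_N^{-\beta}}{4N},\qquad
r_0(x)=L^{-c_0}e^{-L^2|x|^2}\cos(\lambda_0e_1\cdot x).
\]
Then $|g|\leq\frac14$, $\int_\Omega g=0$ and $\|g\|_{C^\beta}\leq C$.

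Fix a smooth $\chi:\R^d\to[0,1]$ of compact support, with $\chi=1$ on $\Omega_0$ and $\int_\Omega\chi\leq\frac23$. Set
\[
p=\tfrac13(1-g)+Z(1-\chi),
\]
where $Z\in[\frac23,2]$ normalizes $p$ on $\Omega$. Then $p\in\Pb$. Let $f$ be $r_0$ times a fixed smooth cutoff that is supported in $\Omega_0$ and equals one near the origin. For $c_0=c_0(s)$ large, $f\in\Cs^0$, and $\|f-r_0\|_\infty$ is negligible.

We work on the events of Lemmas~\ref{lem:quad} and~\ref{lem:conc}. Suppose, for a contradiction, that a schedule as in the theorem has $\Rin<\rho^2$.

\emph{Step 2: The step sizes.} Call a step \emph{fine} if $\sigma_t<h$, and \emph{coarse} if $\sigma_t>L^{-3}$. For $\sigma\leq L^{-3}$, the density $G_{\sigma/\sqrt2}*\mu_n$ has mass $1-o(1)$ on a cube of volume $1+o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:energy}
\iint G_\sigma(x-x')\,d\mu_n(x)\,d\mu_n(x')=\|G_{\sigma/\sqrt2}*\mu_n\|_{L^2}^2\geq1-o(1).
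\end{equation}
Testing $A_t$ on the constant vector thus gives $\gamma_t\leq2$ for every step that is not coarse.

The fine steps of a run are consecutive, so Lemma~\ref{lem:fine} applies to them. Summing over the runs gives
\begin{equation}
\label{eq:fine}
\sum_{t\text{ fine}}\eta_t\sqrt{1+n\sigma_t^d}\leq CL^2\rho,
\qquad\text{and hence}\qquad
\sum_{t\text{ fine}}\gamma_t\leq C\sqrt{nh^d}\,L^2\rho=o(1).
\end{equation}

\emph{Step 3: A positive recursion.} Let $\tau_t=0$ for coarse steps, and $\tau_t=\gamma_t/3\leq\frac23$ otherwise. Define functions on $\R^d$ by
\[
r_t=r_{t-1}-\tau_tG_{\sigma_t}*\big((1-g)r_{t-1}\big).
\]
With $\kappa_t(\xi)=\tau_te^{-\sigma_t^2|\xi|^2/2}$, this reads
\begin{equation}
\label{eq:rec}
\wt r_t(\xi)=(1-\kappa_t(\xi))\,\wt r_{t-1}(\xi)+\kappa_t(\xi)\,\frac\alpha2\sum_{l=1}^N\sum_\pm\wt r_{t-1}(\xi\pm\omega_le_1).
\end{equation}
All coefficients are non-negative, and so is $\wt r_0$.

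Let $V=r_0/(1-g)=\sum_{j\geq0}g^jr_0$. Then $\wt V\geq\wt r_0$, and the recursion maps $\wt V$ to $\wt V-\kappa_t\wt r_0\leq\wt V$. By induction,
\begin{equation}
\label{eq:major}
0\leq\wt r_t\leq\wt V\quad\text{for all }t.
\end{equation}
The transform of $g^jr_0$ is a positive combination, of total weight at most $4^{-j}$, of translates of $e^{-|\xi|^2/(4L^2)}$ times $CL^{-d}$. Their centers are odd multiples of $\nu e_1$, of length at most $(j+1)\omega_N$. Consequently $\wt V$ is bounded, it is negligible on $|\xi|\leq\nu/2$, and
\begin{equation}
\label{eq:moments}
\int|\xi|^M\wt V(\xi)\,d\xi\leq C_M\omega_N^M\quad\text{for all }M\geq0 .
\end{equation}
In particular, the $r_t$ are $h$-smooth.

Apply Lemma~\ref{lem:local} with the measure $(1-g)dx$ and $\zeta=\pm L^{3/2}e_i$. It gives
\[
\|e^{\zeta\cdot x}r_t\|_{L^2}\leq C\|e^{\zeta\cdot x}r_0\|_{L^2}\leq Ce^{L/4}.
\]
Hence the $L^1$ and $L^2$ norms of $r_t$ outside $\Omega_0$ are negligible. On $\Omega_0$ we have $p=(1-g)/3$, and $\gamma_tG_{\sigma_t}\leq2n$ everywhere. Therefore $\bar A_tr_{t-1}$ differs negligibly from $\frac13\gamma_tG_{\sigma_t}*((1-g)r_{t-1})$.

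For a coarse step, Equation~\ref{eq:major} bounds the latter function by $Cn\sigma_t^d\int e^{-\sigma_t^2|\xi|^2/2}\wt V(\xi)d\xi$. This is negligible: split the integral at $|\xi|=\nu/2$ and use $\sigma_t\nu\geq L$. For every step, therefore,
\begin{equation}
\label{eq:pop}
\|r_t-(I-\bar A_t)r_{t-1}\|_\infty\ \text{ is negligible.}
\end{equation}

\emph{Step 4: The residual stays large.} Let $Q_\lambda=\lambda e_1+[0,1]^d$. We have $\wt r_0\geq L^{-C}$ on $Q_{\lambda_0}$. Applying Lemma~\ref{lem:cascade} to each run gives $\wt r_T\geq L^{-C}(c\alpha/T)^{J+1}$ on some unit cube. Plancherel's theorem, the localization of $r_T$, Lemma~\ref{lem:quad} and Equation~\ref{eq:delta} now yield
\begin{equation}
\label{eq:large}
\|r_T\|_n\geq L^{-C}n^{3\delta}\rho .
\end{equation}

\emph{Step 5: Comparison with the sample.} Let $P_t=(I-A_T)\cdots(I-A_{t+1})$, so that $P_0=U$, $P_T=I$ and $\|P_t\|\leq1$. Telescoping $P_tr_t$ and using Equation~\ref{eq:pop}, we find that, up to a negligible error,
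\begin{equation}
\label{eq:duhamel}
Uf-r_T=\sum_{t=1}^TP_t(\bar A_t-A_t)r_{t-1}\quad\text{on the design.}
\end{equation}
For a fine step, integrate the bound of Lemma~\ref{lem:conc} against $\wt r_{t-1}$. By Equations~\ref{eq:major} and~\ref{eq:moments}, the summand has norm at most $CL\eta_t\sqrt{1+n\sigma_t^d}$. By Equation~\ref{eq:fine}, the fine steps contribute at most $CL^3\rho$ in total.

For any other step, $\gamma_tG_{\sigma_t}$ is $h$-smooth. Lemma~\ref{lem:quad} then gives
\[
(\bar A_t-A_t)r_{t-1}=A_tz_{t-1}+O(n^{-20}),\qquad z_t=(w-1)r_t,\qquad\|w-1\|_\infty\leq n^{2\delta}\rho .
\]
In each run these steps form an interval $i\leq t\leq j$. Since $P_tA_t=P_t-P_{t-1}$,
\[
\sum_{t=i}^jP_tA_tz_{t-1}=P_jz_{j-1}-P_{i-1}z_{i-1}-\sum_{t=i}^{j-1}P_t(z_t-z_{t-1}).
\]
By Lemma~\ref{lem:path} and the norm comparison in Lemma~\ref{lem:quad}, this has norm at most $Cn^{2\delta}\rho\sqrt L$.

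Altogether, $\|Uf-r_T\|_n\leq Cn^{2\delta}\rho\sqrt L$. With Equation~\ref{eq:large}, this gives $\|Uf\|_n>\rho$, which contradicts Equation~\ref{eq:biasvar}. This proves (i).

\emph{Step 6: Parts (ii) and (iii).} The conditions on $a$ are open, so we may lose a factor $n^\delta$ with $\delta$ arbitrarily small.

Partition $\Omega$ into equal cubes of volume of order $n^{-1-\delta}$. With probability tending to one, each contains at most $L$ design points. Under the assumption of (ii), $u=(\fh_T-f)/(1+\|y\|_n)$ is $n^{-1/d}$-smooth. Taylor approximation and the equivalence of norms on polynomials of fixed degree give $\sup_Qu^2\leq Cn^{1+\delta}\int_Qu^2+O(n^{-20})$ on each cube $Q$. Summing over the design points,
\begin{equation}
\label{eq:inout}
\|\fh_T-f\|_n^2\leq CLn^\delta\int_\Omega(\fh_T-f)^2p+Cn^{-20}(1+\|y\|_n^2).
\end{equation}
Taking expectations and using (i) proves (ii).

For (iii), condition on a design for which (i) holds. For fixed $U$, the error $\|Uf-(I-U)\varepsilon\|_n$ is a $2n^{-1/2}$-Lipschitz function of $\varepsilon$ with second moment at least $\rho^2$. By Gaussian concentration, it is below $\frac34\rho$ with probability at most $\exp(-cn^{1-2a})$.

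The entries of $K_\sigma$ are monotone in $\sigma$, so the curve $\sigma\mapsto K_\sigma$ has length at most $n^2$. Also $\eta_t\leq2$. The set of admissible matrices $U$ therefore has an $n^{-2}$-net, in operator norm, of size $\exp(Cn^bL)$. Since $b<1-2a$, a union bound shows that, with probability tending to one, all realized in-sample errors are at least $\rho/2$. Equation~\ref{eq:inout} gives the out-of-sample statement.
\end{proof}

The next three lemmas use the setting of this proof. In the first two, the steps of a run are renumbered $1,\dots,\ell$, and $r_0$ denotes the function at the start of the run.

\begin{lemma}
\label{lem:cascade}
Suppose that $\wt r_0\geq m$ on $Q_\lambda$ for some $\lambda\geq\lambda_0$. Then $\wt r_\ell\geq c\alpha m/\ell$ on $Q_{\lambda+\omega_l}$ for some $0\leq l\leq N$.
\end{lemma}
\begin{proof}
Let $\Gamma(\omega)=\sum_{t\leq\ell}\tau_te^{-\sigma_t^2\omega^2/2}$. By Equation~\ref{eq:fine},
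\[
\Gamma(\lambda+\omega_N)\leq o(1)+\ell e^{-L^2/2}\leq1 .
\]
Let $l$ be the first index with $\Gamma(\lambda+\omega_l)\leq1$, and let $\xi\in Q_{\lambda+\omega_l}$. Since $1-x\geq e^{-2x}$ on $[0,\frac23]$, we have $\prod_t(1-\kappa_t(\xi))\geq e^{-2}$. If $l=0$, Equation~\ref{eq:rec} gives $\wt r_\ell(\xi)\geq e^{-2}m$, and we are done.

Otherwise, $\Gamma(\omega)>1$ at $\omega=\lambda+\omega_{l-1}$. From $\omega_l\leq(1+1/L)\omega_{l-1}+4\nu$ and $\lambda\geq2L\nu$, we get $|\xi|\leq(1+3/L)\omega$. The terms of $\Gamma(\omega)$ with $\sigma_t^2\omega^2/2>L$ sum to at most $\ell/n\leq\frac12$. Each other term loses at most a factor $e^7$ when $\omega$ is replaced by $|\xi|$. Hence $\Gamma(|\xi|)\geq c$.

Put $\pi_t=\prod_{j<t}(1-\tau_j)$. Equation~\ref{eq:rec} first gives $\wt r_{t-1}(\xi-\omega_le_1)\geq m\pi_t$, and then
\[
\wt r_\ell(\xi)\geq e^{-2}\,\frac{\alpha m}{2}\sum_{t\leq\ell}\tau_t\,e^{-\sigma_t^2|\xi|^2/2}\,\pi_t .
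\]
Because the bandwidth does not decrease within the run, both $e^{-\sigma_t^2|\xi|^2/2}$ and $\pi_t$ are non-increasing in $t$. Chebyshev's sum inequality, with weights $\tau_t$, bounds the sum from below by
\[
\Gamma(|\xi|)\,\frac{\sum_t\tau_t\pi_t}{\sum_t\tau_t}
=\Gamma(|\xi|)\,\frac{1-\prod_t(1-\tau_t)}{\sum_t\tau_t}\geq\frac c\ell .
\]
The last step uses $1<\sum_t\tau_t\leq\ell$.
\end{proof}

\begin{lemma}
\label{lem:path}
On every run, $\|r_t\|_{L^2}\leq C$ and $\sum_{t\leq\ell}\|r_t-r_{t-1}\|_{L^2}\leq C\sqrt L$.
\end{lemma}
\begin{proof}
Work in $L^2((1-g)dx)$, whose norm is equivalent to that of $L^2$. The operators $C_tu=G_{\sigma_t}*((1-g)u)$ are self-adjoint, and their Fourier representation shows that $0\preceq C_{t+1}\preceq C_t\preceq\frac54I$. Thus $\tau_tC_t\preceq I$, and every step is a contraction. This gives the first claim.

Let $q_t=\langle r_{t-1},C_tr_{t-1}\rangle$ and $q_{\ell+1}=0$. Using $(I-\tau_tC_t)^2\preceq I-\tau_tC_t$, we obtain
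\[
\tau_tq_t\leq\|r_{t-1}\|^2-\|r_t\|^2,\qquad
\tau_t\|C_tr_{t-1}\|^2\leq q_t-\langle r_t,C_tr_t\rangle\leq q_t-q_{t+1}.
\]
With $v_t=1+\sum_{j\leq t}\tau_j$, summation by parts gives
\[
\sum_tv_t\tau_t\|C_tr_{t-1}\|^2\leq q_1+\sum_t\tau_tq_t\leq C .
\]
Moreover, $\sum_t\tau_t/v_t\leq\log(1+\ell)\leq L$. The Cauchy--Schwarz inequality now bounds $\sum_t\tau_t\|C_tr_{t-1}\|$ by $C\sqrt L$.
\end{proof}

\begin{lemma}
\label{lem:fine}
If $\Rin<\rho^2$, then $\sum_t\eta_t\sqrt{1+n\sigma_t^d}\leq L^2\rho$ on every block of consecutive fine steps.
\end{lemma}
\begin{proof}
Write $m_t=1+n\sigma_t^d$. Lemma~\ref{lem:conc} at $\xi=0$ bounds the row sums of $K_{\sigma_t}$ by $CLm_t$. Together with the unit diagonal and Equation~\ref{eq:energy}, this gives
\begin{equation}
\label{eq:norms}
\|K_{\sigma_t}\|\leq CLm_t,\qquad cnm_t\leq\|K_{\sigma_t}\|_F^2\leq CLnm_t .
\end{equation}
Let $W$ be any product of consecutive factors of $U$. The other factors are contractions, so the ordered singular values satisfy $s_i(U)\leq s_i(W)\leq1$. By Equation~\ref{eq:biasvar},
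\begin{equation}
\label{eq:sub}
\|I-W^\top W\|_F\leq\|I-U^\top U\|_F\leq2\|I-U\|_F\leq2\rho\sqrt n .
\end{equation}
For a single factor, $I-W^\top W=A_t(2I-A_t)\succeq0.01A_t$. Hence $\eta_t\sqrt{m_t}\leq C\rho$ for each fine step.

If the lemma fails, some initial part of the block therefore has $S:=\sum\eta_t\sqrt{m_t}\in[L^2\rho,2L^2\rho]$. On this part, Equation~\ref{eq:norms} gives
\[
\sum\|A_t\|\leq CL\sqrt{nh^d}\,S\leq CL^3n^{-\delta},\qquad\sum\|A_t\|_F\leq C\sqrt{nL}\,S .
\]
Divide its steps into $O(L)$ classes, on each of which $m_t$ varies by at most a factor of two. One class contributes at least $cS/L$ to $S$. The entries of $K_\sigma$ are non-negative and increase with $\sigma$. Keeping only this class, and replacing its bandwidths by the smallest one, thus shows that $\|\sum A_t\|_F\geq c\sqrt n\,S/L$.

Let $W$ be the product over the initial part. Expanding $W^\top W$ gives
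\[
\Big\|I-W^\top W-2\sum A_t\Big\|_F\leq C\sum\|A_t\|\sum\|A_t\|_F=o(\sqrt n\,S/L).
\]
Thus $\|I-W^\top W\|_F\geq cL\rho\sqrt n$, which contradicts Equation~\ref{eq:sub}.
\end{proof}

The remaining lemmas do not depend on the construction above. Their probability statements are uniform in $p\in\Pb$.

\begin{lemma}
\label{lem:quad}
Let $h$ be a fixed negative power of $n$, and let $\delta>0$ satisfy $nh^d\geq n^{4\delta}$. Put $\vartheta=n^\delta(nh^d)^{-1/2}$. With probability tending to one, there are $w,w'\in\R^n$ with
\[
|w_i-1|\leq\vartheta,\qquad|w_i'-1/p(x_i)|\leq\vartheta+Ch^\beta,
\]
such that, for all $h$-smooth $u$ and $v$,
\[
\langle wu,v\rangle_n=\int_\Omega uvp+O(n^{-20}),\qquad\langle w'u,v\rangle_n=\int_\Omega uv+O(n^{-20}).
\]
In particular, each of $\|u\|_n$ and $\|u\|_{L^2(\Omega)}$ is at most a constant times the other, plus $O(n^{-10})$.
\end{lemma}
\begin{proof}
Partition $\Omega$ into equal cubes of volume of order $h^dn^{-\delta}$. Fix a degree $M>\beta$ so large that $uv$ is within $O(n^{-20})$ of a polynomial of degree $M$ on each cube. On each cube, let $w$ and $w'$ be the polynomials of degree $M$ for which the two quadrature rules are exact on all polynomials of degree $M$.

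In the rescaled monomial basis, their coefficients solve linear systems with the normalized empirical Gram matrix. By Bernstein's inequality and a union bound, all these matrices are within $C(Ln^\delta/(nh^d))^{1/2}=o(\vartheta)$ of their expectations. The expectations are uniformly well conditioned, since $\frac14\leq p\leq3$.

With the expected matrices, the solutions would be $1$ and the $L^2(p)$ projection of $1/p$ onto the polynomials. This projection is bounded in the supremum norm and reproduces polynomials, so its error is at most $Ch^\beta$. The bounds on $w$ and $w'$ follow. Both are bounded, so the Taylor remainders contribute $O(n^{-20})$.
\end{proof}

\begin{lemma}
\label{lem:conc}
With probability tending to one, for all $i\leq n$, $0<\sigma\leq1$ and $\xi\in\R^d$,
\[
\bigg|\sum_{j=1}^nk_\sigma(x_i-x_j)e^{\mathrm i\xi\cdot x_j}-n\int_\Omega k_\sigma(x_i-x)e^{\mathrm i\xi\cdot x}p(x)dx\bigg|\leq CL\sqrt{1+n\sigma^d}\,\Big(1+\frac{|\xi|}n\Big).
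\]
\end{lemma}
\begin{proof}
Given $x_i$, the terms with $j\neq i$ are independent, are bounded by one, and have variance at most $C\sigma^d$. For $\sigma\geq1/n$ and $|\xi|\leq n^2$, the left side is $Cn^2$-Lipschitz in $(\sigma,\xi)$. Bernstein's inequality on a net of polynomial size proves the claim in this range. For $\sigma<1/n$, both terms are bounded by their values at $\sigma=1/n$, $\xi=0$, which are $O(L)$. For $|\xi|>n^2$, the trivial bound $2n$ suffices.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $\mu$ be $\mu_n$ or a measure with bounded density. Suppose that $Au=\gamma G_\sigma*(u\mu)$, with $\gamma\geq 0$, has norm at most one on $L^2(\mu)$. If $\sigma|\zeta|\leq1/L$, then
\[
\|e^{\zeta\cdot x}(I-A)u\|_{L^2(\mu)}\leq(1+1/n)\,\|e^{\zeta\cdot x}u\|_{L^2(\mu)} .
\]
\end{lemma}
\begin{proof}
The kernel of $A$ has Fourier transform $\kappa(\xi)=\gamma e^{-\sigma^2|\xi|^2/2}$. That of $A_\zeta=e^{\zeta\cdot x}Ae^{-\zeta\cdot x}$ has transform $\kappa_\zeta=\kappa\exp(\sigma^2|\zeta|^2/2-\mathrm i\sigma^2\zeta\cdot\xi)$.

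For $\sigma|\xi|\leq4\sqrt L$, we have $|\kappa_\zeta-\kappa|\leq\kappa$. Elsewhere, $|\kappa_\zeta-\kappa|\leq3n^{-4}\gamma e^{-\sigma^2|\xi|^2/4}$. The function $\gamma e^{-\sigma^2|\xi|^2/4}$ is the transform of $\gamma G_{\sigma/\sqrt2}$, which lies pointwise between $0$ and $2^{d/2}\gamma G_\sigma$. The corresponding operator thus has norm at most $2^{d/2}$. The Cauchy--Schwarz inequality in the Fourier domain gives
\[
|\langle v,(A_\zeta-A)u\rangle|\leq\|A^{1/2}u\|\,\|A^{1/2}v\|+Cn^{-4}\|u\|\,\|v\| .
\]
Add $|\langle v,(I-A)u\rangle|\leq\|(I-A)^{1/2}u\|\,\|(I-A)^{1/2}v\|$, and apply the Cauchy--Schwarz inequality in $\R^2$. This yields $\|I-A_\zeta\|\leq1+Cn^{-4}$.
\end{proof}

\subsection{The Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $b<1$. Let $h_*=n^{-1/(2s+d)}$ and $\ell=\lfloor n^b/(J+1)\rfloor$, and fix a small $\delta>0$. Put
\[
B=\begin{cases}n^{2\delta}&\text{in case (a)},\\ h_*^{-1/(J+1)}&\text{in case (b)},\end{cases}
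\qquad h_j=h_*B^{J+1-j},\quad j=0,\dots,J+1 .
\]
Stage $j=1,\dots,J+1$ consists of $\ell$ steps with bandwidth $h_j\sqrt{\delta L}$ and $\gamma_t=\frac14$. For small $\delta$, in both cases,
\begin{equation}
\label{eq:ell}
h_0\leq1,\qquad B\geq n^{2\delta},\qquad\ell\geq n^{8\delta}B^{\max(s,2s-1)} .
\end{equation}
We work on the event of Lemma~\ref{lem:quad} with $h=h_*$, for which $\vartheta=n^\delta h_*^s$. The row sums of every $A_t$ are then at most $\frac34+o(1)$, so $0\preceq A_t\preceq I$.

When discussing stage $j$, we write $\sigma$ for its bandwidth and $A$ for its matrix. We let $\Omega'$ be the set of points outside $\Omega$ within distance $L\sigma$ of it.

\emph{Step 1: The gain of one stage.} For every $h_*$-smooth $u$, we claim that
\begin{equation}
\label{eq:stage}
\|(I-A)^\ell(G_\sigma*u)\|_n\leq C\ell^{-1}\|u\|_{L^2(\Omega)}+C\ell^{-1/2}\|u\|_{L^2(\Omega')}+O(n^{-10}).
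\end{equation}
The part of $u$ outside $\Omega\cup\Omega'$ contributes negligibly. By Lemma~\ref{lem:quad},
\begin{equation}
\label{eq:source}
G_\sigma*(u1_\Omega)=4A(w'u)+O(n^{-20}),
\end{equation}
and $\|(I-A)^\ell A\|\leq1/\ell$. This gives the first term.

For the second term, let $E$ map $v\in L^2(\R^d)$ to the values of $G_\sigma*v$ on the design. Then $EE^*$ has kernel $G_{\sqrt2\sigma}$, and comparing Fourier transforms gives $EE^*\preceq4A$. Hence $\|(I-A)^\ell E\|^2\leq4/\ell$, which proves Equation~\ref{eq:stage}.

\emph{Step 2: Deconvolution after a decrease.} Let $q$ be $h_{j-1}$-smooth, and define
\[
Dq=\sum_{m<M}\frac{(-\sigma^2\Delta/2)^m}{m!}\,q .
\]
Since $\sigma/h_{j-1}\leq\sqrt Ln^{-2\delta}$, the function $Dq$ is $h_{j-1}$-smooth. Differentiating $G_\sigma*Dq$ with respect to $\sigma^2$ gives
\[
\|G_\sigma*Dq-q\|_\infty\leq\sigma^{2M}\|\Delta^Mq\|_\infty=O(n^{-20})
\]
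for a large fixed $M$.

Partition $\Omega$ into equal cubes $Q$ of side $h'$ of order $h_{j-1}n^{-\delta}$, so that $L\sigma\leq h'$. Taylor approximation and the equivalence of norms on polynomials give
\[
\sup_{3Q}|Dq|\leq C|Q|^{-1/2}\|q\|_{L^2(Q)}+O(n^{-20}).
\]
The tripled cubes $3Q$ cover $\Omega'$, and $|\Omega'\cap3Q|\leq C|Q|L\sigma/h'$. Summing over the cubes and using Lemma~\ref{lem:quad}, we obtain, up to errors $O(n^{-10})$,
\begin{equation}
\label{eq:deconv}
\|Dq\|_{L^2(\Omega)}\leq C\|q\|_n,\qquad\|Dq\|_{L^2(\Omega')}\leq n^\delta B^{-1/2}\|q\|_n .
\end{equation}

\emph{Step 3: The bias in case (b).} We show that, for either choice of $B$,
\begin{equation}
\label{eq:bias}
\|f\|_{C^s}\leq C\ \text{ and }\ \|f\|_\infty\leq Ch_0^s\quad\Longrightarrow\quad\|Uf\|_n\leq Ch_*^s .
\end{equation}
Fix a real Schwartz function $\varphi$ with $\wt\varphi=1$ on $|\xi|\leq\frac12$ and $\wt\varphi=0$ on $|\xi|\geq1$. Let $\varphi_h=h^{-d}\varphi(\cdot/h)$ and $f_j=f*\varphi_{h_j}$. Then $f_j$ is $h_j$-smooth and $\|f-f_j\|_\infty\leq Ch_j^s$.

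Let $F_j$ be the estimate after stage $j$, computed from noise-free responses. We prove by induction that $\|f-F_j\|_n\leq Ch_j^s$. The case $j=0$ is the assumption. For $j\geq1$, write
\[
f-F_{j-1}=(f-f_j)+q_1+q_2,\qquad q_1=f_{j-1}-F_{j-1},\qquad q_2=f_j-f_{j-1}.
\]
The function $q_1$ is $h_{j-1}$-smooth and $\|q_1\|_n\leq Ch_{j-1}^s$, so Step 2 applies to it.

Next, $q_2=G_\sigma*u_2$ for $u_2=\psi*q_2$, where $\wt\psi(\xi)=e^{\sigma^2|\xi|^2/2}\wt\varphi(h_j\xi/2)$. In the variable $h_j\xi$, this multiplier has fixed compact support, and its derivatives up to order $d+1$ are at most $CL^{d+1}n^{2\delta}$. Thus $\|\psi\|_{L^1}\leq n^{3\delta}$ and $\|u_2\|_\infty\leq Cn^{3\delta}h_{j-1}^s$. The function $u_2$ is $h_j$-smooth, since its spectrum lies in $|\xi|\leq1/h_j$. Also, $|\Omega'|\leq n^\delta/B$.

Equations~\ref{eq:stage}, \ref{eq:deconv} and~\ref{eq:ell} now give
\[
\|f-F_j\|_n\leq Ch_j^s+Cn^{4\delta}\big(\ell^{-1}+(B\ell)^{-1/2}\big)h_{j-1}^s\leq Ch_j^s .
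\]
This proves Equation~\ref{eq:bias}. In case (b) we have $h_0=1$, so it covers every $f\in\Cs$.

\emph{Step 4: The bias in case (a).} Let $\chi_0$ be a fixed smooth cutoff that equals one on $\Omega_0$ and is supported in $[-0.3,0.3]^d$. Equation~\ref{eq:bias} applies to $f-\chi_0f_0=\chi_0(f-f_0)$. It remains to treat the target $\chi_0f_0$.

For this target, Lemma~\ref{lem:local} with $\zeta=\pm L^2e_i$ shows that the residuals at design points outside $[-0.35,0.35]^d$ stay negligible throughout training. By Equation~\ref{eq:kgd}, the residual function is then negligible outside $[-0.4,0.4]^d$. After multiplication by a fixed cutoff, the residual before stage $j$ therefore differs negligibly from an $h_{j-1}$-smooth function $q$ supported in $\Omega$.

Let $\bar p=1$ if $\beta=0$, and let $\bar p=p*\varphi_{h_0}$ otherwise, using the extension of $p$. Then $\|\nabla^M(1/\bar p)\|_\infty\leq C_Mh_0^{-M}$, and
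\[
|w_i'-1/\bar p(x_i)|\leq C\vartheta',\qquad\vartheta':=h_0^\beta+n^\delta h_*^s .
\]
Since $Dq$ is supported in $\Omega$, Equation~\ref{eq:source} gives
\[
q=Aq'+Az+O(n^{-20}),\qquad q'=4Dq/\bar p,\qquad z=4(w'-1/\bar p)Dq .
\]
By Equation~\ref{eq:deconv}, $\|q'\|_n\leq C\|q\|_n$ and $\|z\|_n\leq C\vartheta'\|q\|_n$, up to errors $O(n^{-10})$.

The function $q'$ is again $h_{j-1}$-smooth and supported in $\Omega$, so the decomposition can be repeated any fixed number $m$ of times. Using $\|(I-A)^\ell A^i\|\leq(i/\ell)^i$, we get
\[
\|(I-A)^\ell q\|_n\leq C_m\big(\vartheta'/\ell+\ell^{-m}\big)\|q\|_n+O(n^{-10}).
\]
Choose $m$ with $\ell^{-m}\leq n^{-10}$. Since $b>\theta_J$, we have $\vartheta'/\ell\leq h_*^{s/(J+1)}$ for small $\delta$. After $J+1$ stages, $\|U(\chi_0f_0)\|_n\leq Ch_*^s$.

\emph{Step 5: The variance.} On $\Omega-\Omega$, the kernel $G_\sigma$ differs negligibly from its periodization with period 2. Since $\sigma=h_j\sqrt{\delta L}$, truncating the Fourier series at $|\xi|\leq C/h_j$ causes an error $O(n^{-10})$, if $C=C(\delta)$ is large.

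Thus all but $Ch_j^{-d}$ eigenvalues of $A$ are $O(n^{-10})$, and $\|I-(I-A)^\ell\|_F^2\leq Ch_j^{-d}$. Telescoping over the stages gives
\[
\tfrac1n\|I-U\|_F^2\leq C/(nh_*^d)=Ch_*^{2s}.
\]
By Equation~\ref{eq:biasvar}, $\Rin\leq Ch_*^{2s}$. Finally, $(\fh_T-f*\varphi_{h_*})/(1+\|y\|_n)$ is $h_*$-smooth, so Lemma~\ref{lem:quad} gives $\Rout\leq C\Rin+Ch_*^{2s}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:upper} gives the upper bounds. For $\theta_J=0$, the lower bound is trivial. If $0\leq b<\theta_J$, then Equation~\ref{eq:cond} holds at $a=s/(2s+d)$, where $(1-2a)/d=1/(2s+d)$. It therefore also holds for a slightly smaller $a$. By Theorem~\ref{thm:lower}, $n^b$ steps then miss the minimax rate by a power of $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
Choose $\theta_J<b<a<\min(\frac12,\theta_J+\delta/2)$, and take the staircase of Theorem~\ref{thm:upper}(a). Its reversal is stable whenever the staircase is, has no decreases, and has at most $n^b$ steps. Apply Theorem~\ref{thm:lower} to the reversal, with no decreases and $\beta=0$.
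\end{proof}

\end{document}
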